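# The 9/4 Law: Sharp Dimension-Free Recall Guarantees for TSketch Search on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

TSketcher matches each of $K$ prototypes to one of $N$ time series subsequences by routing every subsequence to its nearest prototype. Its recall was claimed to be at least $1-\exp(-\alpha(d)N/K)$ on i.i.d. standard Gaussian data in $\mathbb R^d$, with $\alpha(d)$ superexponentially small. We show that this rate is false in every dimension, and we replace it with a sharp guarantee that does not depend on the dimension.

When prototypes and subsequences are i.i.d. from any one Gaussian distribution, the recall tends to one as $N\to\infty$ with $N\ge K^{9/4+\varepsilon}$. Standard Gaussians with $d\to\infty$ attain our error bound up to a polylogarithmic factor, and the exponent $9/4$ is optimal. For a known Gaussian distribution, we also give a routing rule that needs only $N\ge K^{3/2+\varepsilon}$. For every covariance, its routing threshold is optimal up to a factor $N^{o(1)}$ among rules that send each subsequence to one prototype. For i.i.d. data with a log-concave density, the error of TSketcher is at most $4^dK/N$.

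## 1 Introduction

Zuo et al. [15] shorten the input of a time series transformer by keeping one subsequence for each of $K$ prototypes. Their search procedure, TSketcher, assigns each of the $N$ subsequences to its nearest prototype. Each prototype then examines only its own candidates. The guarantee for this procedure [15, Theorem 3.2] asserts that, for i.i.d. $\mathcal N(0,I_d)$ data, a prototype finds its true nearest subsequence with probability at least

$$1-\exp(-\alpha(d)N/K).\tag{1}$$

**Challenges:** ① The constant derived in [15] is at most $1/(2^d\Gamma(d/2+1))$. Thus (1) is informative only if $N/K$ is superexponential in $d$. ② The rate in (1) is incorrect. Its derivation replaces the random inradius of a Voronoi cell by its mean, which overlooks prototypes lying close together. In fixed dimension the error has order $K/N$ for $2\le K\le N$.

**Our approach:** We compare two balls of equal radius, centered at a prototype and at its nearest subsequence. Exponential tilting reduces the comparison to one inequality per coordinate. That inequality holds with constant exactly one, so nothing is lost as the dimension grows.

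**Table 1: Guarantees for i.i.d. data. The last two rows are asymptotic as $N\to\infty$.**

| Result | Distribution | Condition for high recall |
|---|---|---|
| Claimed in [15] | $\mathcal N(0,I_d)$ | $N\gg K/\alpha(d)$ |
| Theorem 3.7 | any log-concave density | $N\gg4^dK$ |
| **Theorem 3.1** | **any Gaussian, any $d$** | $N\ge K^{9/4+\varepsilon}$ |
| Theorem 3.5, modified routing | any known Gaussian, any $d$ | $N\ge K^{3/2+\varepsilon}$ |

Our contributions, all for independent samples, are the following.

- We determine the worst-case error of TSketcher over all Gaussians within a factor $O(\log^5N)$, for every $K\ge2$ and all large $N$ (Theorems 3.1 and 4.1).
- For each covariance, we locate the number of prototypes at which routing breaks down, within a factor $N^{o(1)}$. We do this for TSketcher and for the best possible single-assignment rule (Theorem 3.5).
- We establish the order $K/N$ in fixed dimension. The upper bound extends to mixtures of log-concave densities without a separation assumption (Theorem 3.7, Proposition 4.2 and Theorem A.1).

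**Organization.** Section 2 fixes the model. Section 3 proves the guarantees, and Section 4 proves matching lower bounds on the error. Section 5 discusses earlier work and Section 6 concludes.

## 2 Background

Throughout, $N,K\ge2$, $a=\log N$ and $b=\log K$. The letters $C,c$ denote positive absolute constants. We write $\mathbb B(x,r)$ for a Euclidean ball and $\bar\Phi$ for the standard normal tail.

### 2.1 TSketcher and its recall

The prototypes $P_1,\dots,P_K$ and subsequences $T_1,\dots,T_N$ are i.i.d. from a distribution $\mu$ with a density on $\mathbb R^d$. TSketcher has three steps.

① **Routing.** Each subsequence joins the candidate set of its nearest prototype.

② **Populating.** A prototype with no candidates copies the set of the nearest prototype that received some in step ①.

③ **Searching.** Each $P_i$ returns its nearest candidate $s_i$.

Let $X=P_1$, and let $T^*$ be its nearest subsequence. The *recall* and the *routing recall* are

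$$R=\Pr[s_1=T^*],\qquad R^\circ=\Pr[T^*\text{ is routed to }P_1].$$

They satisfy

$$R^\circ\le R\le R^\circ+\Pr[P_1\text{ receives nothing in step ①}].\tag{2}$$

Put $u(x,y)=\mu(\mathbb B(x,\|x-y\|))$, $v(x,y)=u(y,x)$ and $V=v(X,T^*)$. The pair $(X,T^*)$ has density $N(1-u)^{N-1}$ with respect to $\mu\otimes\mu$. The other prototypes are independent of this pair. Hence, for $0\le p\le1$,

$$R^\circ=\mathbb E(1-V)^{K-1},\qquad 1-R^\circ\le\mathbb E\min\{1,(K-1)V\}\le K^p\,\mathbb EV^p.\tag{3}$$

### 2.2 Exponential tilting

If $\mu$ is Gaussian, we translate and rotate so that $\mu=\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\sigma_k^2)$. A singular, nonconstant Gaussian is first restricted to its support. For $\lambda\ge0$, set

$$\ell_k=\lambda\sigma_k^2,\qquad\theta_k=\frac{\ell_k}{1+\ell_k},\qquad\bar x_k=\frac{x_k}{\sigma_k},$$

and define

$$L_\lambda(x,y)=\frac{e^{-\lambda\|x-y\|^2/2}}{\int e^{-\lambda\|x-z\|^2/2}\,d\mu(z)}=\prod_k\sqrt{1+\ell_k}\,\exp\Big(\frac{\theta_k\bar x_k^2-\ell_k(\bar x_k-\bar y_k)^2}{2}\Big).\tag{4}$$

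For $x\ne y$, the function $\lambda\mapsto\log L_\lambda(x,y)$ is concave, vanishes at $0$ and tends to $-\infty$. Let $\Psi(x,y)$ be its maximum.

We use Prékopa's theorem [8], which says that marginals of log-concave functions are log-concave.

**Problem statement.** Determine how large $N$ must be, relative to $K$, for the recall to be close to one.

## 3 Recall Guarantees

### 3.1 A dimension-free guarantee

Define

$$\mathcal E(a,b)=\max_{0\le p\le1}\Big(\frac{4pa}{9+5p}-pb\Big)=\begin{cases}\frac27a-b,&b\le\frac9{49}a,\\[2pt]\frac15(2\sqrt a-3\sqrt b)^2,&\frac9{49}a\le b\le\frac49a,\\[2pt]0,&b\ge\frac49a.\end{cases}\tag{5}$$

In the middle range, the maximizer satisfies $9+5p=6\sqrt{a/b}$.

**Theorem 3.1 (Dimension-free recall).** *For every dimension $d$, every nonconstant Gaussian $\mu$ on $\mathbb R^d$ and all $N,K\ge2$,*

$$R\ge R^\circ\ge1-C(\log N)^4\,e^{-\mathcal E(\log N,\log K)}.\tag{6}$$

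*In particular, for fixed $\varepsilon>0$, the recall tends to one uniformly in $d$ and $\mu$ as $N\to\infty$ with $N\ge K^{9/4+\varepsilon}$. Moreover,*

$$1-R^\circ\le C(\log N)^4\,(27/19)^{d/2}\,K/N.\tag{7}$$

The proof uses three lemmas. In them, $Y\sim\mu$ is independent of $X$, and $u,v,L_\lambda,\Psi$ are evaluated at $(X,Y)$ unless arguments are shown. The first lemma is a reverse Chernoff bound of a type known for log-concave measures [2].

**Lemma 3.2.** *Let $x\neq y$ and $\psi=\log(1/u(x,y))$. Then $\Psi(x,y)\le\psi$. If $\psi>1$, then also $\Psi(x,y)\ge\psi-1-\log\psi$.*

*Proof.* The first claim is Markov's inequality.

Let $D=\|x-Y\|^2/2$, $G(t)=\Pr[D\le t]$ and $t_0=\|x-y\|^2/2$. The set $\{(z,t):\|x-z\|^2/2\le t\}$ is convex, so $G$ is log-concave. It is also strictly increasing on $(0,\infty)$. A supporting line of $\log G$ at $t_0$ therefore gives

$$G(t)\le\min\{1,e^{-\psi+\eta(t-t_0)}\}$$

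for some $\eta>0$. For $\lambda=\tau\eta$ with $0<\tau<1$, integration by parts yields

$$\frac1{L_\lambda(x,y)}=\lambda\int e^{-\lambda(t-t_0)}G(t)\,dt\le\tau\int_{\mathbb R}e^{-\tau w}\min\{1,e^{w-\psi}\}\,dw=\frac{e^{-\tau\psi}}{1-\tau}.$$

Take $\tau=1-1/\psi$. ∎

The next lemma removes the dependence on the dimension.

**Lemma 3.3.** *Let $0\le p\le1$ and $\kappa=9(1+p)/(9+5p)$. For every $\lambda\ge0$,*

$$\mathbb E[L_\lambda^\kappa v^p]\le1\qquad\text{and}\qquad\mathbb E[L_\lambda^2v]\le(27/19)^{d/2}.$$

*Proof.* Lemma 3.2 gives $v\le1/L_{t\lambda}(Y,X)$ for all $t\ge0$. It therefore suffices to bound

$$\mathbb E\big[L_\lambda(X,Y)^\kappa L_{t\lambda}(Y,X)^{-p}\big].$$

By (4), this is a product over coordinates. The factor for a coordinate with $\ell_k=\ell$ is $(1+\ell)^{\kappa/2}(1+t\ell)^{-p/2}(\det\Omega)^{-1/2}$, provided that

$$\Omega=\begin{pmatrix}\dfrac{1-(\kappa-1)\ell}{1+\ell}+w&-w\\-w&\dfrac{1+(1+p)t\ell}{1+t\ell}+w\end{pmatrix},\qquad w=(\kappa-pt)\ell,$$

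is positive definite. The square of this factor is $H/Q$, where

$$H=(1+\ell)^{\kappa+1}(1+t\ell)^{1-p},\qquad Q=(1+\ell)(1+t\ell)\det\Omega.$$

Both choices below have $w\ge0$, so $Q>0$ implies positive definiteness.

For the first claim, take $t=6/(9+5p)$ and write $\ell=(9+5p)z$. Expansion gives

$$Q=1+8(3+p)z+(189+102p-3p^2)z^2+18(3+p)(9+10p+5p^2)z^3>0.$$

Differentiating in $z$, we have

$$\frac{H'}H=\frac{8(3+p)+(162+60p-30p^2)z}{(1+\ell)(1+6z)}.$$

Consequently,

$$\begin{aligned}&(1+\ell)(1+6z)\,Q\,\Big(\log\frac QH\Big)'\\&\quad=36p(1+p)z^2\Big[14(3+p)+3(117+70p+5p^2)z+15(3+p)(9+10p+5p^2)z^2\Big].\end{aligned}$$

The right side is nonnegative, and $Q=H=1$ at $z=0$. Hence $H\le Q$.

For the second claim, use $\kappa=2$ and $p=t=1$ in the same formulas. Then $H=(1+\ell)^3$ and $Q=H-2\ell^2$. Since $\ell^2\le\frac4{27}(1+\ell)^3$, we get $Q\ge\frac{19}{27}H$. ∎

Lemma 3.3 concerns a fixed $\lambda$, whereas the best $\lambda$ depends on the data. Allowing for this costs only logarithmic factors.

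**Lemma 3.4.** *Let $p\ge0$, $1\le\kappa\le2$ and $\Gamma\ge1$. If $\mathbb E[L_\lambda^\kappa v^p]\le\Gamma$ for all $\lambda\ge0$, then*

$$\mathbb EV^p\le C\,\Gamma N^{1-\kappa}(\log N)^4.$$

*Proof.* Rescale so that $\sum_k\sigma_k^4=1$. For $\varphi(\lambda)=\log L_\lambda(x,y)$, formula (4) gives

$$J_x(\lambda):=\varphi(\lambda)-\lambda\varphi'(\lambda)=\frac12\sum_k\theta_k(\lambda)^2\bar x_k^2+\frac12\int_0^\lambda\sum_k\theta_k(t)^2\,\frac{dt}t.$$

This function is strictly increasing and does not depend on $y$. Put $W=\sum_k\sigma_k^4\bar x_k^2$. Since $t^2/(1+t)^2\le\sum_k\theta_k(t)^2\le t^2$,

$$\tfrac12\big(\log(1+\lambda)-1\big)\le J_x(\lambda)\le\tfrac12\lambda^2\big(W+\tfrac12\big).$$

Fix $h\ge1$ and define $\lambda_x$ by $J_x(\lambda_x)=h$. If $W\le8h$, then $e^{-1}\le\lambda_x\le e^{2h+1}$. For $x=X$, Jensen's inequality gives $\mathbb Ee^{W/4}\le\sqrt2$. Thus $\Pr[W>8h]\le\sqrt2e^{-2h}$.

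Suppose that $W\le8h$ and $\Psi(x,y)\ge h$. At the maximizer of $\varphi$ we have $J_x=\Psi\ge h$, so the maximizer is at least $\lambda_x$. Hence $\varphi'(\lambda_x)\ge0$ and $\varphi(\lambda_x)\ge h$.

The grid $\{e^{-1+j/h}:j\in\mathbb Z,\ 0\le j\le2h(h+1)\}$ has at most $5h^2$ points. At the largest grid point not exceeding $\lambda_x$, concavity gives $\varphi\ge e^{-1/h}h\ge h-1$. Summing the hypothesis over the grid yields

$$\mathbb E[v^p;\ \Psi\ge h]\le5h^2\,\Gamma e^{-\kappa(h-1)}+\sqrt2e^{-2h}.$$

For $s\le e^{-4}$, choose $h=\log\frac1s-1-\log\log\frac1s$. By Lemma 3.2, $u\le s$ implies $\Psi\ge h$. Therefore

$$F(s):=\mathbb E[v^p;\ u\le s]\le C\,\Gamma s^\kappa\log^4(e/s).$$

The same bound is trivial for $e^{-4}<s\le1$. Finally,

$$\mathbb EV^p=N\,\mathbb E[(1-u)^{N-1}v^p]=N(N-1)\int_0^1(1-s)^{N-2}F(s)\,ds.$$

Substitute $s=t/N$, and use $(1-s)^{N-2}\le e^{2-t}$ and $\log(e/s)\le(1+|\log t|)\log(eN)$. ∎

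*Proof of Theorem 3.1.* Lemmas 3.3 and 3.4 give

$$\mathbb EV^p\le CN^{-4p/(9+5p)}(\log N)^4$$

uniformly in $p\in[0,1]$. Inserting this in (3) and optimizing over $p$ proves (6). The second bound of Lemma 3.3 gives (7) in the same way. ∎

### 3.2 Thresholds for each covariance and optimal routing

We now let $N\to\infty$, with $K$, $d$ and $\Sigma$ depending arbitrarily on $N$. Choose the unique $\lambda$ for which

$$A:=\tfrac12\sum_k\big[\theta_k^2-\theta_k-\log(1-\theta_k)\big]=a-a^{2/3}.$$

With $q_k=1-\theta_k+\theta_k^2$, define

$$\beta(t)=\frac12\sum_k\Big[\log(1+t\ell_k)+\frac{q_kt\ell_k}{1+t\ell_k}-t\theta_k(2-\theta_k)\Big],$$

$$B=\max_{t\ge0}\beta(t),\qquad M=\frac12\sum_k\log\frac{q_k}{1-\theta_k}.$$

A *single-assignment rule* sends each subsequence to one prototype, and may use all the data to do so. Its routing recall is the expected fraction of prototypes that receive their nearest subsequence.

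**Definition 1 (Offset routing).** In centered coordinates, send $T$ to the prototype minimizing

$$\|T-P_i\|^2-P_i^\top(I+\lambda\Sigma)^{-1}P_i.$$

Equivalently, maximize $L_\lambda(P_i,T)$. This score is a population version of the inverted softmax of Smith et al. [12]. Our contribution is the choice of $\lambda$ and the proof of optimality.

**Theorem 3.5 (Routing thresholds).** *Let $\mu$ be Gaussian and fix $\varepsilon>0$. As $N\to\infty$:*

1. *TSketcher has $R^\circ\to1$ if $b\le B-\varepsilon a$, and $R^\circ\to0$ if $b\ge B+\varepsilon a$.*
2. *Offset routing has routing recall tending to one if $b\le M-\varepsilon a$. Every single-assignment rule has routing recall tending to zero if $b\ge M+\varepsilon a$.*
3. *We always have $M\ge\frac23A$. Hence the recall with offset routing tends to one whenever $N\ge K^{3/2+\varepsilon}$.*

Let $\nu$ be the law of $(X,Y)$ with density $L_\lambda$ relative to $\mu\otimes\mu$. Under $\nu$,

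$$\bar X_k=\xi_k,\qquad\bar Y_k=\theta_k\xi_k+\sqrt{1-\theta_k}\,\zeta_k,$$

where the $\xi_k,\zeta_k$ are independent standard normals. Call $f(X,Y)$ *admissible* if it is a constant plus $\sum_k\theta_kQ_k(\xi_k,\zeta_k)$, where the $Q_k$ are quadratic forms with coefficients bounded by an absolute constant.

**Lemma 3.6.** *If $f$ is admissible, then $f(X,T^*)=\mathbb E_\nu f+o_P(a)$.*

*Proof.* Let $S=\sum_k\theta_k^2$, so that $S\le\frac43A$. Bernstein's inequality for independent subexponential variables [14, Theorem 2.8.1] gives

$$\nu(|f-\mathbb E_\nu f|>w)\le2e^{-cw^2/a}\qquad(0\le w\le a).\tag{8}$$

The identity

$$\ell_k(\bar X_k-\bar Y_k)^2=\theta_k\big(\sqrt{1-\theta_k}\,\xi_k-\zeta_k\big)^2\tag{9}$$

shows that $\log L_\lambda$ is admissible with mean $A$.

Let $r=a^{2/3}/2$. By (8), with probability $1-o(1)$ over $X$, the event $|\log L_\lambda-A|\le r$ has conditional $\nu$-probability at least $1/2$. For such $X$,

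$$\mu\{y:\log L_\lambda(X,y)\ge A-r\}\ge\tfrac12e^{-A-r}=\frac{e^r}{2N}.$$

The point $T^*$ maximizes $L_\lambda(X,\cdot)$ over the sample. Hence $L_\lambda(X,T^*)\ge e^{A-r}=Ne^{-3r}$ with probability $1-o(1)$.

The density of $(X,T^*)$ is at most $N$. Every event $F$ therefore satisfies

$$\Pr[(X,T^*)\in F]\le o(1)+e^{3r}\nu(F).$$

Apply (8) with $w=a^{7/8}$. ∎

*Proof of Theorem 3.5.* **Part 1.** Put $\chi(t)=\log L_{t\lambda}(T^*,X)$. For fixed $t\in[0,3]$, formulas (4) and (9) show that $\log L_{t\lambda}(Y,X)$ is admissible with mean $\beta(t)$. Thus $\chi(t)=\beta(t)+o_P(a)$. Both $\chi$ and $\beta$ are concave and vanish at zero.

With $w_k=1/(1-(1-t)\theta_k)$,

$$2\beta'(t)=\sum_k\theta_k\big[(w_k-1)+(1-\theta_k)(q_kw_k^2-1)\big].$$

Since $(1-\theta_k/2)^2\le q_k\le1$, it follows that

$$\beta'\ge S/4\ \text{ on }[0,\tfrac12],\qquad\beta'\le-S/4\ \text{ on }[2,\infty).\tag{10}$$

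Also, $|\beta'(1)|\le S/2$ and $\beta(1)=A-\frac12\sum_k\theta_k^2(1-\theta_k)$. Hence $B$ is attained in $[\frac12,2]$, and $A-S/2\le B\le2a$.

Lemma 3.2 now gives $\log(1/V)\ge B-o_P(a)$. By (3), $R^\circ\to1$ when $b\le B-\varepsilon a$.

Now let $b\ge B+\varepsilon a$. Along the indices with $S\le\varepsilon a$, we have $K/N\to\infty$. At most $N$ prototypes receive a subsequence, so $R^\circ\le N/K\to0$.

Along the indices with $S>\varepsilon a$, (10) implies that $\chi(\frac14)<\chi(\frac12)$ and $\chi(3)<\chi(2)$ with probability $1-o(1)$. On that event, $\chi$ is maximized in $[\frac14,3]$. Cover this interval by a finite geometric grid of ratio $1+\varepsilon/8$. As $\chi(t)/t$ is nonincreasing,

$$\Psi(T^*,X)\le(1+\varepsilon/8)B+o_P(a)\le B+\varepsilon a/4+o_P(a).$$

By Lemma 3.2, $\log(1/V)\le B+\varepsilon a/2$ with probability $1-o(1)$. Hence $KV\to\infty$ in probability, and $R^\circ\to0$.

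**Part 2.** Let

$$\omega(y)=\int L_\lambda(x,y)\,d\mu(x)=\prod_kq_k^{-1/2}e^{(1-1/q_k)\bar y_k^2/2}.$$

Since $|1-1/q_k|\le\frac43\theta_k$, the function $\log\omega(Y)$ is admissible. Its mean is $A-M$.

Given $(X,T^*)$, Markov's inequality shows that another prototype beats $X$ under offset routing with probability at most

$$\omega(T^*)/L_\lambda(X,T^*)=e^{-M+o_P(a)}.$$

A conditional union bound proves the first assertion.

For the second, let $U=\{\omega\ge e^{A-M-\varepsilon a/2}\}$. Lemma 3.6 gives $\Pr[T^*\notin U]\to0$, and Markov's inequality gives $\mu(U)\le e^{M-A+\varepsilon a/2}$. Each subsequence in $U$ can serve at most one prototype. The routing recall of any rule is therefore at most

$$\Pr[T^*\notin U]+\frac{N\mu(U)}K\le o(1)+e^{a^{2/3}-\varepsilon a/2}\to0.$$

**Part 3.** A coordinate with parameters $\theta,q$ contributes

$$\log q-\tfrac13\log(1-\theta)+\tfrac23(\theta-\theta^2)$$

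to $2(M-\frac23A)$. This expression vanishes at $\theta=0$. Its derivative is $\theta^2(7-10\theta+4\theta^2)/(3q(1-\theta))$, which is nonnegative. ∎

**Example 1.** Let $\Sigma=I_d$, so that all $\theta_k$ equal one number $\theta$. If $d/\log N\to\infty$, then $\theta\to0$ and

$$A\sim\tfrac34d\theta^2,\qquad\beta(t)=d\theta^2\big(t-\tfrac34t^2+o(1)\big),\qquad M\sim\tfrac12d\theta^2.$$

The routing thresholds are therefore $K=N^{4/9+o(1)}$ for TSketcher and $K=N^{2/3+o(1)}$ for the best rule. Taking $\theta=0.8,\ 0.5,\ 0.2$ gives the rounded intermediate values below.

| $d/\log N$ | $\to0$ | 1.38 | 4.51 | 31.7 | $\to\infty$ |
|---|---|---|---|---|---|
| TSketcher, $B/A$ | 1 | 0.91 | 0.73 | 0.55 | 4/9 |
| Best rule, $M/A$ | 1 | 0.99 | 0.91 | 0.77 | 2/3 |

**Cost of offset routing.** Let $o_i=P_i^\top(I+\lambda\Sigma)^{-1}P_i$. Append the coordinate $(\max_ko_k-o_i)^{1/2}$ to $P_i$, and append $0$ to every subsequence. This standard lifting of a power diagram [1] turns offset routing into one nearest-prototype query per subsequence in $\mathbb R^{d+1}$. The same kind of index can therefore be used.

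### 3.3 Low dimension

**Theorem 3.7.** *If $\mu$ has a log-concave density on $\mathbb R^d$, then*

$$1-R\le4^d\,\frac{K-1}{N+1}.$$

*Proof.* Take the density $f$ to be upper semicontinuous, with maximum $f_0$ at $x_0$. Log-concavity gives

$$f(x+h)\ge\sqrt{f(x)f(x+2h)}\ge f(x+2h)\sqrt{f(x)/f_0}.$$

Integrating over $\|h\|\le r$ shows that, when $f(x)>0$,

$$\mu(\mathbb B(x,2r))\le2^d\sqrt{f_0/f(x)}\;\mu(\mathbb B(x,r)).$$

For $r=\|X-T^*\|$, we have $\mathbb B(T^*,r)\subset\mathbb B(X,2r)$. Given $X$, the mass $u(X,T^*)$ is the minimum of $N$ independent uniform variables. Hence

$$\mathbb EV\le\frac{2^d}{N+1}\int\sqrt{f_0f(x)}\,dx\le\frac{2^d}{N+1}\int f\Big(\frac{x+x_0}2\Big)dx=\frac{4^d}{N+1}.$$

Now apply (2) and (3). ∎

## 4 Tightness of the Guarantees

Both results of this section concern the full algorithm, including populating.

### 4.1 High dimension

**Theorem 4.1.** *For $\mu=\mathcal N(0,I_d)$ and fixed $N,K$, the recall has a limit $R_\infty$ as $d\to\infty$. There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $K\ge2$,*

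$$1-R_\infty\ge\frac c{\log N}\,e^{-\mathcal E(\log N,\log K)}.\tag{11}$$

*Moreover, for fixed $\varepsilon>0$, we have $R_\infty\to0$ as $N\to\infty$ with $K\ge N^{4/9+\varepsilon}$.*

*Proof.* **The limit.** Center the squared distances by $2d$ and divide them by $\sqrt{2d}$. In each coordinate, write $(x-y)^2-2=(x^2-1)+(y^2-1)-2xy$. The multivariate central limit theorem gives the joint limits

$$\rho_i+\tau_j+\sqrt2g_{ij}\ \text{ for }(P_i,T_j),\qquad\rho_1+\rho_k+\sqrt2g'_k\ \text{ for }(P_1,P_k),$$

where all $\rho_i,\tau_j,g_{ij},g'_k$ are independent standard normals. The output $s_1$ is determined by comparisons of these distances, and the limit has no ties. So $R$ and $R^\circ$ converge to their values in the limit model.

**Routing.** The nearest subsequence has the index $j^*$ maximizing $\xi_j=-(\tau_j+\sqrt2g_{1j})/\sqrt3$. Subsequence $j$ is routed to the index $i$ maximizing $\eta_{ij}=-(\rho_i+\sqrt2g_{ij})/\sqrt3$.

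The residuals $\eta_{1j}-\frac23\xi_j$ have variance $5/9$ and are jointly independent of $(\xi_j)_j$. The scores $\eta_{kj^*}$ with $k\ge2$ are i.i.d. standard normals, independent of $(\xi_{j^*},\eta_{1j^*})$. Therefore

$$R^\circ_\infty=\Pr\big[2G_N+\sqrt5Z>3G'_{K-1}\big].\tag{12}$$

Here $G_N$ and $G'_{K-1}$ are maxima of $N$ and $K-1$ i.i.d. standard normals, $Z$ is standard normal, and the three variables are independent.

Let $t$ be the point of $[\frac37\sqrt{2a},\frac23\sqrt{2a}]$ nearest to $\sqrt{2b}$. Since $\Pr[G_N\le\sqrt{2a}]\ge\frac12$,

$$1-R^\circ_\infty\ge\frac14\min\{1,(K-1)\bar\Phi(t)\}\;\bar\Phi\Big(\frac{2\sqrt{2a}-3t}{\sqrt5}\Big)\ge\frac ca\,e^{-\mathcal E(a,b)}.\tag{13}$$

The last step uses $\bar\Phi(s)\ge ce^{-s^2/2}/(1+s)$ for $s\ge0$, in each of the three ranges of (5).

**Populating when $K\le N^{0.47}$.** Let $j'$ maximize $-g_{1j}$. Then $-g_{1j'}\ge\sqrt{1.96a}$, except with probability $\exp(-N^{0.02-o(1)})$. Subsequence $j'$ goes to a prototype $k\ge2$ only if

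$$\rho_1-\rho_k-\sqrt2g_{kj'}>-\sqrt2g_{1j'}.$$

The left side is $\mathcal N(0,4)$. For large $N$, the prototype $P_1$ thus receives nothing with probability at most $2KN^{-0.49}$.

By (5), $e^{-\mathcal E}\ge\min\{1,KN^{-4/9}\}\ge KN^{-0.47}$. Hence (2) and (13) prove (11) in this range.

**Populating when $K,N\to\infty$.** Let $k(j)$ maximize $\eta_{kj}$ over $k\ge2$. The sum $\eta_{k1}+\eta_{k2}$ has variance $8/3$. With $s=\sqrt{3b/2}$,

$$\Pr[k(1)=k(2)]\le2\Pr[G'_{K-1}\le s]+Ke^{-3s^2/4}=o(1).$$

Fix $m$, and let $j_1=j^*,j_2,\dots,j_m$ index the $m$ largest $\xi_j$. These indices are independent of $(\rho_k,g_{kj},g'_k)_{k\ge2}$. Hence $k(j_1),\dots,k(j_m)$ are distinct with probability $1-o(1)$.

If $P_1$ receives nothing, each of these prototypes has a nonempty set. Populating can then succeed only if $k(j_1)$ minimizes $\rho_k+\sqrt2g'_k$ among them. By exchangeability, this has probability at most $1/m+o(1)$. Since $m$ is arbitrary, $R_\infty-R^\circ_\infty\to0$.

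Finally, $G_n/\sqrt{2\log n}\to1$ in probability. Thus (12) gives $R_\infty\to0$ when $K\ge N^{4/9+\varepsilon}$. This also proves (11) for $K>N^{0.47}$. ∎

### 4.2 Fixed dimension

**Proposition 4.2.** *For each $d$ there is $c_d>0$ such that, for $\mu=\mathcal N(0,I_d)$ and $2\le K\le N$, we have $1-R\ge c_dK/N$. Consequently, (1) fails for every choice of $\alpha(d)>0$.*

*Proof.* Condition on $X$ with $\|X\|\le1$. Let $e$ be a unit vector and $r=N^{-1/d}/10$. Set

$$U_0=\mathbb B(X,5r),\qquad U_1=\mathbb B(X+re,r/10),\qquad U_2=\mathbb B(X-2re,r/10).$$

Then $\mu(U_0)\le1/(2N)$ and $\mu(U_1),\mu(U_2)\ge c'_d/N$.

Suppose that $U_0$ contains exactly two subsequences, one in $U_1$ and one in $U_2$. Suppose also that it contains exactly one prototype besides $X$, and that this prototype lies in $U_1$.

The subsequence in $U_1$ is $T^*$, and it is routed away from $X$. The one in $U_2$ is within $2.1r$ of $X$ and at least $2.8r$ from every other prototype, so it is routed to $X$. The search therefore fails. This configuration has probability at least

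$$N(N-1)(K-1)\Big(\frac{c'_d}N\Big)^3\Big(1-\frac1{2N}\Big)^{2N}\ge c''_d\,\frac KN.\qquad∎$$

## 5 Related Work

### 5.1 Mutual neighbors and hubness

Routing recall is a two-sample mutual nearest neighbor probability. Schilling [11] computed mutual-neighbor probabilities by letting the sample size grow first and the dimension afterwards. Newman, Rinott and Tversky [7] also studied the opposite order of limits, in which some points become the neighbors of many others. This effect is now called hubness [9]. Passing to Gaussian scores, as in Section 4.1, is a standard device in that regime; Sao [10] gives a recent application.

The closest recent work we know is by Chen [3]. For one isotropic Gaussian sample with $d/\log N\to\gamma\in(0,\infty)$, Chen finds the typical distance and norm of a nearest neighbor and proves that the fraction of mutual pairs vanishes. Our equation for $\lambda$ is an anisotropic form of equation (12) there. Our results locate the transition between two sample sizes for every covariance, and they give the worst-case error exponent. We know of no earlier dimension-free guarantee of this kind.

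### 5.2 Tilting and assignment rules

Describing the nearest point of a random codebook by a tilted law is classical in lossy source coding [5]. The likelihood-ratio bound in Theorem 3.5(2) is the usual random-coding argument [6]. Mutual information thresholds also arise in Gaussian database alignment [4], where a planted matching is to be recovered. Our samples are independent, and the dependence between $X$ and $T^*$ comes only from selection.

## 6 Conclusion

For i.i.d. Gaussian data, TSketcher has asymptotically perfect recall with $K^{9/4+\varepsilon}$ subsequences in any dimension, and the exponent cannot be lowered. For a known Gaussian, one offset per prototype lowers it to $3/2$, which is optimal for the routing recall of single-assignment rules.

The constant and logarithmic factor in Theorem 3.1 are not optimized, so it gives no numerical certificate at the problem sizes tested in [15]. We also keep the independence assumption of [15]. Extending the results to overlapping windows remains open.

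## A Appendix

### A.1 Mixtures

Appendix A.3 of [15] treats Gaussian mixtures whose components are far apart. The next theorem needs no separation and allows the competing prototypes to be placed arbitrarily. Its proof adapts the cone covering of Stone [13].

**Theorem A.1.** *Let $\mu_1,\dots,\mu_n$ have log-concave densities on $\mathbb R^d$. Let $P_1\sim\sum_i\pi_i\mu_i$, and independently let the subsequences be i.i.d. from $\sum_iw_i\mu_i$, with all $w_i>0$. Let $(P_2,\dots,P_K)$ have any law independent of these. Then*

$$1-R\le7\cdot13^d\,\frac{K-1}{N+1}\sum_i\frac{\pi_i}{w_i}.$$

*Proof.* Fix $i$ and $z\in\mathbb R^d$, and put $g(x)=\mu_i(\mathbb B(x,\|x-z\|/2))$. We claim that

$$\mu_i\{g\le s\}\le7\cdot13^d\,s.\tag{14}$$

Translate $z$ to the origin. The unit sphere has a $1/6$-net with at most $13^d$ points $e$. The corresponding convex cones

$$\mathcal C_e=\{x:\|x-\langle x,e\rangle e\|\le0.18\langle x,e\rangle\}$$

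cover $\mathbb R^d$. Let $\nu_e$ be the image of $\mu_i|_{\mathcal C_e}$ under $\langle\cdot,e\rangle$. By Prékopa's theorem, it has a log-concave density.

Take $x\in\mathcal C_e$ with $g(x)\le s$, and let $t=\langle x,e\rangle$. Up to a null set, $t$ lies in the interior of the support of $\nu_e$. If $y\in\mathcal C_e$ and $|\langle y,e\rangle-t|\le t/4$, then

$$\|y-x\|^2\le t^2/16+(0.18\cdot2.25\,t)^2<t^2/4\le\|x\|^2/4.$$

Thus the masses $m_j=\nu_e([(j+3)t/4,(j+4)t/4])$ satisfy $m_0+m_1\le s$. They are the values at integers of a log-concave function, so $m_j\le m_0q^j$ for all $j$, where $q=m_1/m_0$. There are two cases.

- If $q\le2/3$, then $\nu_e([t,\infty))=\sum_{j\ge1}m_j\le2s$.
- If $q>2/3$, then $m_0\le3s/5$, and $\nu_e([0,t])=\sum_{j=-3}^0m_j\le5s$.

The values of $t$ satisfying either conclusion have total $\nu_e$-mass at most $7s$. Summing over the cones proves (14).

If $T^*$ is routed to a prototype at $z$, then $\|T^*-X\|\ge\|X-z\|/2$. Given that $X$ comes from $\mu_i$, this has probability at most

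$$\mathbb E(1-w_ig(X))^N=\int_0^1N(1-t)^{N-1}\mu_i\{w_ig\le t\}\,dt\le\frac{7\cdot13^d}{w_i(N+1)}.$$

Average over $i$ and sum over the $K-1$ competing prototypes. ∎
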